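# The number of measurements needed for the restricted $p$-isometry property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix has the restricted $p$-isometry property if it maps the $L$-sparse vectors of $\ell^2(\mathbb R^N)$ into $\ell^p$ while preserving $p$th powers of norms to within a factor $1\pm\delta$. We ask how many rows this requires, jointly in $0<p\le1$ and $0<\delta\le1/2$. Suppose that $L$ and $N/L$ exceed $(p/\delta)^3$ plus an absolute constant. We show that for Gaussian matrices, order $L/\delta+(p/\delta+p^2/\delta^2)L\log(N/L)$ rows suffice. We then show that no matrix improves on this order if $\delta\ge p$, or if $N$ is at most a fixed power of $L$. In the remaining cases our bounds differ by a factor of at most order $\log L$.

AMS classification scheme numbers: 94A12, 46B09, 60B20

## 1. Introduction

In compressive sensing [1, 2], a signal $x\in\mathbb R^N$ with $K$ nonzero components is recovered from $\Phi x$, where $\Phi$ is an $M\times N$ matrix. The nonconvex approach [3] solves

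$$\min_u\|u\|_p^p,\quad\text{subject to }\Phi u=\Phi x,\tag{1}$$

with $0<p<1$. Chartrand and Staneva [4] showed that (1) succeeds when $\|\Phi u\|_p^p$ is close to $\|u\|_2^p$ for all sufficiently sparse $u$. They deduced that order $K+pK\log(N/K)$ Gaussian measurements are enough. Foucart, Pajor, Rauhut and Ullrich [5] proved that this order is necessary for (1) to recover all $K$-sparse signals.

These results concern a fixed relative error $\delta$ between $\|\Phi u\|_p^p$ and $\|u\|_2^p$. They do not tell us what accuracy costs, and the two ends of the range of $p$ suggest different answers. At $p=1$, a Gaussian matrix attains error $\delta$ on all $L$-sparse vectors with order $\delta^{-2}L\log(N/L)$ rows [6]. At $p=0$, a generic matrix satisfies $M-L+1\le\|\Phi u\|_0\le M$ for nonzero $L$-sparse $u$, so order $L/\delta$ rows suffice. How does one law turn into the other, and can a designed matrix do better than a random one?

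In this paper we show that the answer is

$$M\asymp\frac L\delta+\Big(\frac p\delta+\frac{p^2}{\delta^2}\Big)L\log\frac NL.\tag{2}$$

We prove this when $L$ and $N/L$ exceed $(p/\delta)^3$ plus a constant, and either $\delta\ge p$ or $N$ is polynomial in $L$. In particular, the cost of accuracy is only linear in $1/\delta$ as long as $\delta\ge p$. The lower bounds assume nothing about the entries of $\Phi$.

## 2. Restricted $p$-isometry constants

Following [4], the *restricted $p$-isometry constant* $\delta_L$ of $\Phi$ is the least number such that

$$(1-\delta_L)\|x\|_2^p\le\|\Phi x\|_p^p\le(1+\delta_L)\|x\|_2^p\quad\text{whenever }\|x\|_0\le L.\tag{3}$$

Let $M^*$ be the least number of rows of a real matrix with $N$ columns and $\delta_L\le\delta$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and

$$\omega=p/\delta,\qquad\Lambda=L\log(N/L).$$

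Lemmas 3.2 and 3.3 of [4] give $M^*\le C\delta^{-2}(L\log(1/\delta)+p\Lambda)$. Shen and Li [7] improved the probability of recovery, and Foucart and Lai [8] treated more general random entries. The packing argument of [5] gives $M^*\ge cp\Lambda$, which does not grow as $\delta\to0$.

Lower bounds that do grow with the accuracy are known for related problems. Alon [9] and Larsen and Nelson [10] treat Euclidean targets. Nelson, Nguyen and Woodruff [11] treat deterministic recovery with $\ell^1$ error guarantees. Embeddings of a single subspace in $\ell^p$, $p\ge1$, are studied in [12, 13]. The property in [14] has $\ell^p$ norms on both sides and behaves differently. We know of no earlier bound matching the last term of (2), even at $p=1$.

**Theorem 2.1.** *Let $0<p\le1$, $0<\delta\le1/2$ and $\min\{L,N/L\}\ge C+\omega^3$. Put $\mathcal M=L/\delta+(\omega+\omega^2)\Lambda$.*

*(i) If $M\ge C\mathcal M$, a suitably scaled $M\times N$ Gaussian matrix has $\delta_L\le\delta$ with probability at least $1-4(L/N)^L$. In particular, $M^*\le C\mathcal M$.*

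*(ii) If $\delta\ge p$, then $M^*\ge c\mathcal M$.*

*(iii) In all cases $M^*\ge c\mathcal M/Q$, where $Q=\min\{\log N/\log L,\ \log L\}$. In particular, $M^*\ge c\mathcal M/\theta$ if $N\le L^\theta$.*

The proof has four parts:

(a) bound $\delta_L$ for Gaussian matrices, treating the nearly vanishing measurements separately;

(b) obtain the term $L/\delta$ by making many measurements vanish;

(c) obtain the term $\omega\Lambda$, for $\omega\le1$, by quantizing the measurements;

(d) obtain the quadratic term by constructing a random sparse vector whose measurements are correlated with those of a nearly orthogonal one.

Most of the work is in (d), where we have neither a Gram matrix nor, for $p<1$, convexity.

We record a formula that will be used repeatedly. Let $g$ be standard normal and $\mu_p=\mathbb E|g|^p$. Jensen's inequality gives $e^{-p}\le\mu_p\le1$. If $V$ is the mean of $d$ independent copies of $g^2$, then $\mathbb E\log V\ge-2/d$, and so $1-p/d\le\mathbb EV^{p/2}\le1$.

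Now let $v_i$ be the rows of a matrix with $\delta_L\le\delta$. Let $P$ be the orthogonal projection onto a $d$-dimensional space of $L$-sparse vectors. Averaging (3) over a Gaussian vector in that space gives

$$(1-\delta)(1-p/d)\le\mu_p\sum_i\big(\|Pv_i\|_2^2/d\big)^{p/2}\le1+\delta.\tag{4}$$

## 3. Random, Gaussian matrices

We begin with (a). Two changes to the argument of [4] are needed. We use the fact that $|g|^p$ fluctuates on the scale $p$, and we use a net whose mesh does not depend on $p$.

**Lemma 3.1.** *Let $L\le\min\{M,N\}$ and $T=e(M+N)/L$. Let $\Phi$ have independent standard normal entries. With probability at least $1-4T^{-L}$, the matrix $(M\mu_p)^{-1/p}\Phi$ satisfies*

$$\delta_L\le C\Big(\frac LM+p\sqrt{\frac{L\log T}M}+p\,\frac{L\log T}M\Big).\tag{5}$$

*Proof.* For each support of size $L$, take a $T^{-3}/4$-net of the corresponding unit sphere. The union $\mathcal N$ of these nets can be chosen with at most $T^L(12T^3)^L\le T^{6L}$ points. We require three events.

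First, $\big||g|^p-1\big|/p\le|g|+\big|\log|g|\big|$. Hence $(|g|^p-\mu_p)/p$ is subexponential, uniformly in $p$. By Bernstein's inequality [15] and a union bound, except with probability $2T^{-L}$,

$$\big|\,\|\Phi z\|_p^p-M\mu_p\big|\le Cp\big(\sqrt{ML\log T}+L\log T\big)\quad\text{for all }z\in\mathcal N.\tag{6}$$

Second, put $\eta=T^{-2}$. For fixed $z\in\mathcal N$, the probability that $7L$ coordinates of $\Phi z$ have magnitude at most $\eta$ is at most $(eM\eta/7L)^{7L}\le T^{-7L}$. Except with probability $T^{-L}$, this happens for no $z\in\mathcal N$.

Third, the operator norm of $\Phi$ exceeds $\sqrt M+\sqrt N+t$ with probability at most $e^{-t^2/2}$. It is therefore at most $2\sqrt{LT}$, except with probability $e^{-(M+N)}\le T^{-L}$.

Let $x$ be an $L$-sparse unit vector and $z$ its net point. Then $w=\Phi(x-z)$ has $\|w\|_2\le\frac12\sqrt L\,T^{-5/2}$. At most $8L$ rows have $|(\Phi z)_i|\le\eta$ or $|w_i|>\eta/2$. On each of these, the $p$th powers of $|(\Phi x)_i|$ and $|(\Phi z)_i|$ differ by at most $|w_i|^p\le1+w_i^2$, for a total of at most $9L$.

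On every other row, the mean value theorem bounds the difference by $2|w_i|/\eta$. These terms total at most $2\sqrt M\|w\|_2/\eta\le L$. Thus $\|\Phi x\|_p^p$ and $\|\Phi z\|_p^p$ differ by at most $10L$, and (5) follows from (6). □

## 4. Arbitrary matrices: the linear terms

Henceforth $\Phi$ is any $M\times N$ matrix with $\delta_L\le\delta\le1/2$. Any $L$ of its columns are independent, so $M\ge L$. Part (b) is an analogue of the Singleton bound for codes.

**Lemma 4.1.** *If $L\ge\max\{2,\omega\}$, then $M\ge cL/\delta$.*

*Proof.* Let $k=\lfloor L/2\rfloor$ and retain $2k$ columns, so that the rows $v_i$ lie in $\mathbb R^{2k}$. Let $P$ project onto a $k$-dimensional space orthogonal to the $k$ longest rows. Put $\alpha_i=\|Pv_i\|_2^2/k$ and $\beta_i=\|(I-P)v_i\|_2^2/k$. By concavity,

$$D_i=\Big(\frac{\alpha_i+\beta_i}2\Big)^{p/2}-\frac{\alpha_i^{p/2}+\beta_i^{p/2}}2\ge0.$$

Applying (4) to $I$, $P$ and $I-P$ gives $\mu_p\sum_iD_i\le2\delta+p/k\le5\delta$.

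For the $k$ longest rows, $\alpha_i=0$, so $D_i$ is at least a quarter of its first term. These rows carry at least a fraction $k/M$ of the sum of the first terms. By (4), $\mu_p$ times that sum is at least $1/4$. Hence $k/(16M)\le5\delta$. □

Next we turn to (c).

**Lemma 4.2.** *If $L\ge2$ and $N\ge4L$, then $M\ge c\min\{1,\omega\}\Lambda$.*

*Proof.* Let $k=\lfloor L/2\rfloor$. By [5, lemma 2.3], there are at least $(N/4k)^{k/2}$ sets of $k$ columns whose pairwise intersections have size less than $k/2$. Their normalized indicators form a set $\mathcal X$ of unit vectors at mutual distances greater than 1, with $\log|\mathcal X|\ge c\Lambda$. It suffices to prove

$$\log|\mathcal X|\le CM(\delta+p)/p.\tag{7}$$

In the metric $\|y-y'\|_p^p$, the balls of radius $1/4$ about the points of $\Phi\mathcal X$ are disjoint, and lie in a ball of radius $7/4$. Comparing volumes as in [5] gives $|\mathcal X|\le7^{M/p}$. We may therefore assume that $\delta+p$ is less than a small absolute constant.

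Fix $x_0\in\mathcal X$ and put $s_i=|(\Phi x_0)_i|$. Let $x\in\mathcal X$ and $y=\Phi x$. Averaging (3) over $gx_0+g'x$, with $g,g'$ independent standard normals, gives

$$\mu_p\sum_i(s_i^2+y_i^2)^{p/2}\le(1+\delta)2^{p/2}.$$

Since $\sum_is_i^p\ge1-\delta$, we obtain

$$\sum_i\big(\max\{s_i,|y_i|\}^p-s_i^p\big)\le\Delta,\tag{8}$$

where $\Delta=C(\delta+p)$ with $C\ge1$. Let $H=\{i:s_i^p\ge1/(4M)\}$, so that $\sum_Hs_i^p\ge1/4$. From (8) and $t^p-1\ge p\log t$,

$$\sum_{i\in H}\log\max\{1,|y_i|/s_i\}\le4M\Delta/p.\tag{9}$$

Encode $x$ by the integers $n_i=\lfloor e^uy_i/s_i\rfloor$, $i\in H$, where $u=C_1\Delta/p$. Suppose that distinct $x,x'\in\mathcal X$ have the same code. On $H$ we have $|y_i-y_i'|\le e^{-u}s_i$. Off $H$ we use $|y_i-y_i'|\le2\max\{s_i,|y_i|,|y_i'|\}$ and (8). Together these give

$$\|\Phi(x-x')\|_p^p\le2^p(1+\delta+2\Delta)-\tfrac14(1-e^{-pu}).$$

For a large constant $C_1$ and small enough $\Delta$, the right side is less than $1-\delta$. This contradicts (3), so the codes are distinct.

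By (9), every code satisfies $\sum_H\log(1+|n_i|)\le t$ with $t=CM\Delta/p$. The number of such integer vectors is at most

$$e^{2t}\Big(\sum_{n\in\mathbb Z}(1+|n|)^{-2}\Big)^M\le e^{2t}3^M,$$

which proves (7). □

## 5. Arbitrary matrices: the quadratic term

We now carry out (d). Put $\varepsilon=\delta/p$. In lemmas 5.1 and 5.2 we assume that $\varepsilon$ is less than a sufficiently small absolute constant, that $L\ge\varepsilon^{-3}$, and that $N\ge2L$. After perturbing $\Phi$ and doubling $\delta$, we may also assume that no entry of $\Phi$ vanishes.

Property (3) allows occasional very large entries. We first rescale the rows so that such entries contribute little to almost every column. This is a discrete form of the change of density used in factorization theory [16].

Given a set $S$ of $n$ columns, define

$$s_i=\Big(\frac1n\sum_{j\in S}\varphi_{ij}^2\Big)^{1/2},\qquad W=\sum_is_i^p,\qquad\langle v\rangle=\frac1W\sum_is_i^pv_i.$$

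Thus $\langle\cdot\rangle$ is a weighted average over the rows. Let $F$ be the matrix with entries $\varphi_{ij}/s_i$, and let $f_j$ be its columns. Functions and products of vectors are taken coordinatewise. We will use the concave function

$$\chi(v)=\int_0^v(1+t/n)^{p/2-1}\,dt=\frac{2n}p\big[(1+v/n)^{p/2}-1\big]\ge\tfrac12\min\{v,n\}.$$

**Lemma 5.1.** *Let $k=\lceil1/\varepsilon\rceil$. There are disjoint sets $S$ and $J$ of columns, with $\lfloor L/8\rfloor\le n=|S|\le L/4$ and $|J|\ge N/2$, such that every $j\in J$ satisfies*

$$\langle\chi(f_j^2)\rangle\le1+C\varepsilon,\qquad\big\langle\chi(f_j^2)\,\mathbf 1_{\{f_j^2>256k\}}\big\rangle\le C\varepsilon.\tag{10}$$

*Proof.* Put $G(S)=\mu_p\sum_i(\sum_{j\in S}\varphi_{ij}^2)^{p/2}$. By (4),

$$\log G(S)=\tfrac p2\log|S|+O(\delta)\quad\text{for }k\le|S|\le L.\tag{11}$$

Start with any $n_0=\lfloor L/8\rfloor$ columns. Repeatedly add the column that increases $G$ the most, until there are $2n_0$. By (11), the total increase in $\log G$ is at most

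$$(1+C\varepsilon)\sum_{n_0\le n<2n_0}\frac p{2n}.$$

Hence at some stage, with $|S|=n$, every $j\notin S$ has $G(S\cup\{j\})/G(S)\le1+(1+C\varepsilon)p/(2n)$. This is the first inequality in (10).

For the second, define

$$\chi_0(v)=\int_0^v\min\{1,(t/k)^{p/2-1}\}\,dt.$$

This function is concave, hence subadditive, and $\chi_0(kv)/k\ge1+\frac2p(v^{p/2}-1)$ for all $v\ge0$. For any set $B$ of $k$ columns, (11) gives $\langle(\frac1k\sum_Bf_j^2)^{p/2}\rangle\ge1-C\delta$. Therefore

$$\frac1k\sum_{j\in B}\langle\chi_0(f_j^2)\rangle\ge1-C\varepsilon.$$

It follows that $\langle\chi_0(f_j^2)\rangle\ge1-C\varepsilon$ with fewer than $k$ exceptions. Let $J$ consist of the nonexceptional columns outside $S$.

Our assumptions give $k/n\le C\varepsilon^2$, and in particular $n\ge256k$. The ratio

$$\chi_0'(t)/\chi'(t)=\big[(1+t/n)\min\{1,k/t\}\big]^{1-p/2}$$

is always at most $1+k/n$, and is at most $1/4$ for $t\ge32k$. So $\chi_0\le(1+k/n)\chi$ everywhere, while $\chi_0(v)\le32k+\chi(v)/4\le\chi(v)/2$ for $v>256k$. For $j\in J$ we conclude that

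$$1-C\varepsilon\le(1+k/n)\langle\chi(f_j^2)\rangle-\tfrac12\big\langle\chi(f_j^2)\mathbf 1_{\{f_j^2>256k\}}\big\rangle.$$

The second inequality in (10) now follows from the first. □

Fix these $S$ and $J$. Let $A$ be the truncated matrix with columns $a_j=f_j\mathbf 1_{\{f_j^2\le n\}}$, $j\in J$. By (10),

$$\langle a_j^2\rangle\le3,\qquad\langle\mathbf 1_{\{f_j^2>n\}}\rangle\le C\varepsilon/n.\tag{12}$$

The next lemma converts (3) into a restriction on the linear relations among the $a_j$.

**Lemma 5.2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $x,y\in\mathbb R^J$ and $\lambda>0$. Suppose that every nonzero entry of $x$ has magnitude at least $n^{-1/2}$, and that*

$$1\le\|x\|_2^2\le2,\quad\langle(Ax)^2\rangle\le24,\quad Ay=\lambda Ax,\quad\|y\|_1\le1,\quad\|y\|_2\le c_0\lambda.\tag{13}$$

*Then $\lambda\le C\varepsilon/\sqrt L$.*

*Proof.* We may scale $y$ and $\lambda$ down together. Since $\varepsilon$ is small, it is therefore enough to treat the case $\lambda\sqrt n\le1$.

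We first smooth the function $|t|^p$. Let $\psi(t)=\frac1p\mathbb E(|g+t|^p-|g|^p)$, and let $\gamma$ be the standard normal density. Then $\psi$ is even, and

$$\psi'(t)=\int_0^\infty u^{p-1}\big[\gamma(t-u)-\gamma(t+u)\big]\,du.$$

The bracket and its first two derivatives in $t$ are $O(u)$ for $u\le1$. Their integrals in absolute value over $u\ge1$ are bounded uniformly in $t$. For $t\ge2$, we can also split the integral at $t/2$ to get $\psi'(t)\le(t/2)^{p-1}+Ct^3e^{-t^2/8}$. Hence, uniformly in $p$,

$$|\psi'(t)|\le C(1+|t|)^{p-1},\qquad|\psi''|+|\psi'''|\le C.\tag{14}$$

Integrating the first bound gives

$$|\psi(s+t)-\psi(s)|\le C\chi(nt^2)/n\quad\text{for all }s\text{ and all }|t|\ge1.\tag{15}$$

The bracket is positive for $t>0$, so $t\psi'(t)\ge0$. Keeping only $1\le u\le2$ shows that $t\psi'(t)$ is bounded away from zero on compact subsets of $\mathbb R\setminus\{0\}$, uniformly in $p$.

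Let $v$ be supported in $J$ with $\|v\|_0\le3n$. Let $w$ have independent $N(0,1/n)$ entries on $S$ and vanish elsewhere. Then

$$pW\langle\psi(Fv)\rangle=\mathbb E\big(\|\Phi(w+v)\|_p^p-\|\Phi w\|_p^p\big).$$

By (4), $W\asymp1$. So (3) gives

$$\langle\psi(Fv)\rangle=\Gamma(\|v\|_2^2)+O\big(\varepsilon(1+\|v\|_2)\big),\tag{16}$$

where $\Gamma(0)=0$ and $\Gamma'(r)=\frac1{2W}\mathbb E(\|w\|_2^2+r)^{p/2-1}$. In particular, $0\le\Gamma'\le C$ and $\Gamma(1)\ge c$.

We next claim that, for an absolute constant $c_1>0$,

$$\langle(Ax)\,\psi'(Fx)\rangle\ge c_1.\tag{17}$$

Note that $\|x\|_0\le2n$. Remove the truncated entries from $Fx$ one at a time, using (15) and $\chi(nx_j^2f_j^2)\le nx_j^2\chi(f_j^2)$. By (10), this changes $\langle\psi(Fx)\rangle$ by at most $C\varepsilon$. Thus (16) gives $\langle\psi(Ax)\rangle\ge c$, and then (14) gives $\langle|Ax|\rangle\ge c$.

As $\langle(Ax)^2\rangle\le24$, it follows that $c\le|Ax|\le C$ on rows of total weight at least $c$. Hence $\langle(Ax)\psi'(Ax)\rangle\ge c$. By (12), $Fx$ and $Ax$ differ only on rows of total weight at most $C\varepsilon$. By the Cauchy–Schwarz inequality, replacing $\psi'(Ax)$ with $\psi'(Fx)$ costs at most $C\sqrt\varepsilon$. This proves (17).

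Now we sample from $y$, as in Maurey's empirical method. Let $m=\lfloor\tau n\rfloor$, where $\tau\in(0,1)$ is an absolute constant to be chosen. Let $Z_1,\dots,Z_m$ be independent, each equal to $\operatorname{sign}(y_j)e_j$ with probability $|y_j|$, and to zero with the remaining probability. Put $Y=n^{-1/2}\sum_lZ_l$. Then

$$\mathbb E\|Y\|_2^2\le2,\qquad\mathbb E|x^TY|\le\sqrt2\,c_0\,m\lambda/\sqrt n.$$

In row $i$, define the odd function $h_i(z)=\psi(z+(Fx)_i)-\psi(z-(Fx)_i)$. Applying (16) to $Y+x$ and $Y-x$ gives

$$\langle\mathbb Eh(FY)\rangle\le C\varepsilon+Cc_0\,m\lambda/\sqrt n.\tag{18}$$

We bound the same quantity from below by Lindeberg's replacement method. Put $\zeta_l=FZ_l/\sqrt n$, and let $\xi_l$ be independent random signs. Set

$$R_l=\sum_{l'<l}\zeta_{l'}+\sum_{l'>l}\xi_{l'}\zeta_{l'}.$$

Since $h$ is odd, $\mathbb Eh(\sum_l\xi_l\zeta_l)=0$. Removing the signs one at a time yields

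$$\mathbb Eh(FY)=\sum_{l=1}^m\tfrac12\,\mathbb E\big[h(R_l+\zeta_l)-h(R_l-\zeta_l)\big].$$

In a row where $|\zeta_l|\le1$, half the bracket is $h'(R_l)\zeta_l+O(|\zeta_l|^3)$, by (14). In any other row it is $O(\chi(n\zeta_l^2)/n)$, by (15). Split these errors according to whether $n\zeta_l^2\le256k$. By (10), their expected row average is at most $C(\sqrt{k/n}+\varepsilon)/n\le C\varepsilon/n$ for each $l$.

The vector $\zeta_l$ is independent of $R_l$, and $\mathbb E\,\zeta_l\mathbf 1_{\{|\zeta_l|\le1\}}=Ay/\sqrt n=\lambda Ax/\sqrt n$. Therefore

$$\langle\mathbb Eh(FY)\rangle\ge\frac\lambda{\sqrt n}\sum_{l=1}^m\big\langle(Ax)\,\mathbb Eh'(R_l)\big\rangle-C\varepsilon.\tag{19}$$

By (14), $|h'(R_l)-2\psi'(Fx)|\le C\min\{1,|R_l|\}$. Accounting separately for the variance and mean of the truncated summands, and for the event that a summand exceeds 1, we get from (12) that

$$\big\langle\mathbb E\min\{1,R_l^2\}\big\rangle\le\frac{3m}n+\frac{24m^2\lambda^2}n+\frac{C\varepsilon m}n\le C\tau.$$

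By (17) and Cauchy–Schwarz, each average in the sum in (19) is at least $2c_1-C\sqrt\tau$. Choose $\tau$ so that this is at least $c_1$. Comparing (18) and (19) gives $(c_1-Cc_0)m\lambda/\sqrt n\le C\varepsilon$, and the lemma follows for small $c_0$. □

It remains to show that any $M$-dimensional system of vectors has a relation (13) with $\lambda$ fairly large. A single least-squares representation gives $\lambda$ of order $M^{-1/2}$. To gain a logarithm, we build $y$ by a random walk that gradually concentrates its mass. The multiplicative updates resemble stochastic localization [17], and the freezing of large coordinates is borrowed from discrepancy theory [18].

**Lemma 5.3.** *Let $a_j\in\mathbb R^M$, $j\in J$, be any vectors with $\langle a_j^2\rangle\le3$. Suppose that $2\le n\le M$, $N'=|J|\ge CM$, and*

$$0<\lambda^2\le c\min\Big\{\frac{\log n}M,\ \frac{\log(N'/M)}M,\ \frac1n\Big\}.\tag{20}$$

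*Then there are $x$ and $y$ satisfying the hypotheses of lemma 5.2 with $\lambda/2$ in place of $\lambda$.*

*Proof.* Put $\kappa=c_0^2/128$ and $\ell=\lambda^2(M+1)$. For $\iota=(\pm,j)$, let $b_\iota=(\pm a_j,1)\in\mathbb R^{M+1}$. We maintain positive masses $\pi_\iota$, signed remainders $u_\iota$, and a vector $x$. Initially $\pi_\iota=1/(2N')$, $u=0$ and $x=0$.

Call $\iota$ *active* if $\pi_\iota\le\kappa/M$. We stop with success when $\|x\|_2^2\ge1$. Before that, we stop with failure if the active indices have total mass less than $1/2$. Each step will give $x$ one new entry, of magnitude between $n^{-1/2}$ and 1. So there are at most $n$ steps, and always $\|x\|_2^2\le2$.

To take a step, let $\Sigma=\sum_{\iota\text{ active}}\pi_\iota b_\iota b_\iota^T$, with pseudoinverse $\Sigma^+$. Then

$$\sum_{\iota\text{ active}}\pi_\iota b_\iota^T\Sigma^+b_\iota\le M+1.$$

Active indices belonging to the support of $x$ have mass at most $2n\kappa/M\le1/4$. Hence some active $\iota_0=(\varsigma,j)$ with $x_j=0$ satisfies $b_{\iota_0}^T\Sigma^+b_{\iota_0}\le4(M+1)$. Put $r_\iota=b_\iota^T\Sigma^+b_{\iota_0}$ for active $\iota$, and $r_\iota=0$ otherwise. Then

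$$\sum_\iota\pi_\iota r_\iota b_\iota=b_{\iota_0},\qquad\sum_\iota\pi_\iota r_\iota^2\le4(M+1).\tag{21}$$

We choose the step size $\sigma$ among the powers of 2 in $[n^{-1/2},1]$, of which there are at least $\frac12\log n$. Let

$$P(\sigma)=\sum_\iota\pi_\iota|\lambda\sigma r_\iota|\,\mathbf 1_{\{|\lambda\sigma r_\iota|>1/2\}}.$$

Summing a geometric series gives $\sum_\sigma P(\sigma)/\sigma^2\le4\lambda^2\sum_\iota\pi_\iota r_\iota^2\le16\ell$. We can therefore choose $\sigma$ with

$$P(\sigma)\le32\,\ell\sigma^2/\log n.\tag{22}$$

Draw a random sign $\xi$. Set $x_j=\varsigma\xi\sigma$ and $\rho_\iota=\xi\lambda\sigma r_\iota$. Add $\pi_\iota\rho_\iota$ to $\pi_\iota$ if $|\rho_\iota|\le1/2$, and to $u_\iota$ otherwise. This completes the step.

Define $y_j=(\pi+u)_{(+,j)}-(\pi+u)_{(-,j)}$. By (21), at all times

$$Ay=\lambda Ax,\qquad\Big|\sum_\iota(\pi_\iota+u_\iota)-1\Big|\le\lambda\sqrt{2n}\le\tfrac18.$$

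By (20) and (22), $\|u\|_1\le64\ell/\log n\le1/8$. Thus $3/4\le\sum_\iota\pi_\iota\le5/4$ and $\|y\|_1\le2$.

To bound the probability of failure, consider

$$H=\sum_\iota\Big[\pi_\iota\log(2N'\pi_\iota)-\pi_\iota+\frac1{2N'}\Big].$$

Its terms are nonnegative and initially zero. For $|\rho|\le1/2$ we have

$$\tfrac12\big[(1+\rho)\log(1+\rho)+(1-\rho)\log(1-\rho)\big]\le\rho^2.$$

So a step increases $H$ in conditional expectation by at most $\sum_\iota\pi_\iota\rho_\iota^2\le4\ell\sigma^2$, and at the end $\mathbb EH\le8\ell$. On failure the inactive mass exceeds $1/4$, which forces $H\ge\frac14[\log(2\kappa N'/M)-1]$. By (20) and $N'\ge CM$, failure has probability at most $1/4$.

Finally, $y$ and $Ax$ are martingales starting from zero. Summing their squared increments gives

$$\mathbb E\|y\|_2^2\le16\kappa\ell/M\le32\kappa\lambda^2,\qquad\mathbb E\langle(Ax)^2\rangle\le6.$$

By Markov's inequality, with probability at least $1/4$ the walk succeeds, $\|y\|_2\le c_0\lambda$, and $\langle(Ax)^2\rangle\le24$. Then $x$ and $y/2$ are as required. □

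The walk gains a factor of at most $\log n$. For very large $N$ we use instead a theorem of Latała and Nayar [19]. It states that for any random vector $X$ in $\mathbb R^M$, any nonempty $\mathcal T\subset\mathbb R^M$ and any $q\ge2$,

$$\Big(\mathbb E\sup_{t\in\mathcal T}|t^TX|^q\Big)^{1/q}\le C\sqrt{\frac{M+q}q}\ \sup_{t\in\mathcal T}\big(\mathbb E|t^TX|^q\big)^{1/q}.\tag{23}$$

*Proof of theorem 2.1.* For (i), write $w=\omega+\omega^2$ and $\nu=M/L$. Suppose that $\nu\ge C_2(1/\delta+w\log(N/L))$. Since $\omega^3\le N/L$, the quantity $T$ of lemma 3.1 satisfies

$$w\log T\le Cw\log\frac NL+Cw\log\frac\nu{1+w}\le C\,\frac{\log C_2}{C_2}\,\nu.$$

Here we used $\nu/(1+w)\ge C_2$. For large $C_2$, each of the three terms of (5) is at most $\delta/3$.

For the lower bounds, lemmas 4.1 and 4.2 give

$$M\ge c\big(L/\delta+\min\{1,\omega\}\Lambda\big).$$

This proves (ii). It also proves (iii) when $\omega$ is bounded by an absolute constant. For larger $\omega$, lemmas 5.1 and 5.2 apply, and it remains to show that $M\ge c\,\omega^2\Lambda/Q$.

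We may assume that $M\le\omega^2\Lambda$. Since $N/L\ge\omega^3$, we then have

$$N/M\ge\frac{(N/L)^{1/3}}{\log(N/L)}.$$

So $N'=|J|$ satisfies $N'\ge CM$ and $\log(N'/M)\ge c\log(N/L)$. Apply lemma 5.3 with the largest $\lambda$ allowed by (20). Lemma 5.2 gives $\lambda^2\le C\varepsilon^2/L$. As $\varepsilon$ is small, the minimum in (20) cannot be $1/n$. Hence

$$M\ge c\,\omega^2L\min\{\log L,\ \log(N/L)\}\ge c\,\omega^2\Lambda\,\frac{\log L}{\log N}.\tag{24}$$

For the other bound in $Q$, put $q=\log N'/\log L$. If $q<2$, then (24) already gives $M\ge c\omega^2\Lambda$. Otherwise apply (23) with $X$ uniform among the $a_j$ and $\mathcal T=\{t:\mathbb E|t^TX|^q\le1\}$.

We find a column $j$ such that $\lambda\,t^Ta_j\le1$ for all $t\in\mathcal T$, where $\lambda=c\sqrt{q/(M+q)}$. By duality, $\lambda a_j=Ay$ for some $y$ with $\|y\|_{q/(q-1)}\le(N')^{-1/q}=1/L$. This implies $\|y\|_1\le1$ and $\|y\|_2\le1/L$.

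If $c_0\lambda\ge1/L$, then lemma 5.2 with $x=e_j$ gives $\lambda\le C\varepsilon/\sqrt L$. If not, the same bound follows from $L\ge\varepsilon^{-3}$. Thus

$$M\ge c\,q\,\omega^2L\ge c\,\omega^2\Lambda/\log L.$$

Together with (24), this proves (iii). □

## 6. Conclusions

Provided that $L$ and $N/L$ exceed $(p/\delta)^3$ plus a constant, we have determined the order of the number of measurements needed for the restricted $p$-isometry property in two ranges: when $\delta\ge p$, and when $N$ is polynomial in $L$. In both, Gaussian matrices are optimal up to a factor independent of $p$ and $\delta$. Lowering $p$ reduces the cost of accuracy as well as the dependence on $N$. The term quadratic in $1/\delta$ dominates only when $\delta$ is below both $p$ and $p^2\log(N/L)$.

Our bounds do not match when $p/\delta$ and $\log N/\log L$ both tend to infinity. There a factor $Q\le\log L$ remains, and we do not know whether it can be removed. Theorem 2.1 also does not cover $L$ or $N/L$ smaller than $(p/\delta)^3$, a range that includes the embedding of a single Euclidean space.
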